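# Subsampled Point-to-Subspace Proximity Tests for Large Events and Faulty Sensors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Events in sensor data can be detected by testing whether the vector of readings lies within $\Delta$ of a known $r$-dimensional subspace in the supremum norm. Mareček, Maroulis, Kalogeraki, and Gunopulos showed that this test can be subsampled. For events that affect an $\epsilon$ fraction of the coordinates, the best known sample size is $O((r+\log(1/\delta))/\epsilon)$. We show that $O(r+(r/K^2+\log(1/\delta))/\epsilon)$ coordinates suffice when the residuals of the event exceed $K\Delta$, for any $K\ge1$. The test is still one linear program with one-sided error. We then allow an $\alpha$ fraction of arbitrary faults in normal data, and events that affect a fraction $\beta=\alpha+\gamma$. For $K\ge6$, we replace the known bound of about $r\beta/\gamma^2$ by
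$$\frac{\beta}{\gamma^2}+\frac{r\beta^2}{\gamma^2}+\frac{r}{K^2\gamma},$$
up to logarithmic factors. The first two terms are necessary for every test. Up to logarithmic factors, the third is necessary for every test that is one-sided or returns a fit, as ours do.

## I. Introduction

A city-wide sensor network produces more readings than one would like to inspect in real time. Mareček et al. [1] model normal readings as a point of a low-dimensional subspace plus bounded noise, and check the model on a uniform sample of coordinates. Their test never raises a false alarm. By their main theorem, it detects an event affecting an $\epsilon$ fraction of the coordinates, with probability $1-\delta$, from
$$O\Big(\frac1\epsilon\log\frac1\delta+\frac{r\log r}{\epsilon}\log\frac{r\log r}{\epsilon}\Big)$$
samples. Results on random convex programs reduce this to $O((r+\log(1/\delta))/\epsilon)$ [2], [3].

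Three difficulties remain. (1) The rank multiplies $1/\epsilon$, so localised events are expensive to detect in rich models. (2) An event far above the noise level costs as much as one barely above it. (3) A single broken sensor can trigger an alarm. One can tolerate broken sensors by counting violated constraints, but the standard bound then asks for $O(r\beta\log(2/\beta)/\gamma^2)$ samples [4].

We address all three by letting the subspace, and later the readings, decide where to look. Our contributions are:

- a one-sided test that matches the best known bound in the setting of [1], and divides the term $r/\epsilon$ by $K^2$ for events of magnitude $K\Delta$, at an additive cost of $O(r)$ (Theorem 1);
- a two-round test that tolerates faults, with polynomial savings already at $K=6$ (Theorem 2);
- lower bounds for adaptive tests, which match both results up to logarithmic factors and show that the savings are impossible at $K=1$ (Theorem 3).

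## II. An Approach

### A. A Model

A known matrix $R\in\mathbb R^{r\times n}$ has columns $a_1,\dots,a_n$ and row space $X=\{cR:c\in\mathbb R^r\}$. The vector $x\in\mathbb R^n$ is unknown, and we count the coordinates of $x$ that are read. We rescale so that the noise level $\Delta>0$ equals $1$, and put
$$L_K(f)=\tfrac1n\,\#\{i:|x_i-f_i|>K\},\qquad D_K=\min_{f\in X}L_K(f).$$

Let $0\le\alpha<\beta\le1$, $\gamma=\beta-\alpha$, $K\ge1$, and $0<\delta\le1/3$. An *$(\alpha,\beta,K)$-test* reports "normal" if $D_1\le\alpha$ and "event" if $D_K\ge\beta$, in each case with probability at least $1-\delta$. We consider two further properties:

- The test is *one-sided* if $\alpha=0$ and it never reports an event when $D_1=0$.
- The test *returns a fit* if each report of "normal" comes with some $f\in X$ and, for every $x$, the probability of returning an $f$ with $L_K(f)\ge\beta$ is at most $\delta$.

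The main theorem of [1] concerns one-sided $(0,\epsilon,1)$-tests. We let the set of violated coordinates depend on $c$, which is the more demanding reading of that theorem.

### B. The Framework

Both of our tests first read about $r$ coordinates, chosen using $R$. These locate the underlying point of $X$ up to an error of bounded Euclidean norm. At resolution $K$, such an error has only about $r/K^2$ degrees of freedom. Faults add about $r\beta$ more, because only that many of the first readings are corrupted.

With faults, we must also compare candidate fits to an accuracy $\gamma$ that may be much smaller than $\beta$. The unknown part of each comparison is confined to the coordinates where a pilot fit fails. The first round learns a sampling distribution adapted to these coordinates, and the second round samples from it.

## III. The Algorithms

Throughout, $C$ denotes a sufficiently large absolute constant, which may vary between occurrences, and $\Lambda=\ln(er/\gamma)$.

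### A. One-Sided Proximity Tester

We use the theorem of Batson, Spielman, and Srivastava [5] in the following form. For each $k$-dimensional subspace $Y\subseteq\mathbb R^n$, one can compute in polynomial time weights $w_i\ge0$, at most $4k$ of them nonzero, such that
$$\tfrac1n\|y\|_2^2\le\sum_iw_iy_i^2\le\tfrac9n\|y\|_2^2\qquad(y\in Y).\tag{1}$$
Here we take $r\ge1$ to be the rank of $R$, and change the basis of $X$ so that $\frac1n\sum_ia_ia_i^\top=I$.

**Algorithm 1.**

1. Let $T$ be the support of the weights (1), where $Y$ is spanned by $X$ and the all-ones vector.
2. Draw $i_1,\dots,i_s$ independently with probabilities $p_i=(\|a_i\|^2+r)/(2rn)$.
3. Report "normal" if and only if some $c$ satisfies $|x_i-\langle c,a_i\rangle|\le1$ for all $i\in T\cup\{i_1,\dots,i_s\}$.

### B. Fault-Tolerant Proximity Tester

Let $K\ge6$, $\eta=(K-5)/6\ge K/36$, and $\kappa=1+\eta$. Put
$$N=\lceil Cr/\gamma^2\rceil,\quad J=\lfloor\log_2N\rfloor+1,\quad b=\beta N,\quad\zeta=\gamma N/(8J).$$

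**Algorithm 2** (one attempt at a fit).

1. *Thinning.* Draw $N$ indices uniformly and independently, without reading them. Treat them as distinct coordinates forming a set $\Omega_1$.
2. *Layers.* While $\Omega_j\ne\emptyset$, draw a list $T_j$ of $8r$ independent uniform elements of $\Omega_j$. Let $U_j$ consist of those $i\in\Omega_j$ for which there is $v_i\in\mathbb R^{8r}$ with
$$\|v_i\|_2\le1,\qquad f_i=\langle v_i,f_{T_j}\rangle\ \text{ for all }f\in X.\tag{2}$$
Redraw $T_j$ until $|U_j|\ge|\Omega_j|/2$, and set $\Omega_{j+1}=\Omega_j\setminus U_j$. There are at most $J$ layers. Put
$$k_j=\min\{8r,\lceil1600Jrb/|\Omega_j|\rceil\},\qquad d_j=C\Lambda(k_j+r/K^2).$$
3. *Candidates.* Read $x_{T_j}$. Let $\mathcal G_j\subseteq\mathbb R^{U_j}$ consist of the vectors $g_i=\langle v_i,x_{T_j}+o+y\rangle$. Here $o$ has at most $k_j$ nonzero entries, and $y$ is a sum of at most $8r/\eta^2$ terms $\pm\eta v_l$ with $l\in U_j$.
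4. *Pilots.* Read $\lceil4d_j|U_j|/b\rceil$ uniform elements of $U_j$. Choose $g^j\in\mathcal G_j$ to minimise the number of them with $|x_i-g^j_i|>\kappa$. For $g\in\mathcal G_j$, define
$$A_g=\{i\in U_j:|g_i-g_i^j|>2\kappa\},\qquad\mathcal G_j'=\{g\in\mathcal G_j:|A_g|\le5b\}.$$
5. *Scores.* For $g\in\mathcal G_j'$, let $S_j(g)=|A_g|-\sum_i\psi_g(i)$, where
$$\psi_g(i)=\mathbf 1[i\in A_g]\big(\mathbf 1[|x_i-g_i|\le\kappa]+\mathbf 1[|x_i-g_i^j|>3\kappa]\big).$$
Compute estimates $\hat S_j(g)$ of accuracy $\zeta$ by the two-round procedure of Lemma 4 in Appendix B.
6. *Selection.* Choose $f\in X$ and $g^{(j)}\in\mathcal G'_j$ to minimise $\sum_j\hat S_j(g^{(j)})$, subject to $|f_i-g^{(j)}_i|\le\eta$ for all $j$ and $i\in U_j$. Output $f$, or $0$ if there is no such choice.

The tester makes $\lceil\log_2(2/\delta)\rceil$ independent attempts. It evaluates their outputs on $\lceil C\beta\ln(1/\delta)/\gamma^2\rceil$ fresh uniform coordinates. If some output has empirical $L_K$ at most $\alpha+3\gamma/4$, it reports "normal" and returns that output. Otherwise it reports an event.

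Only the second round of Line 5 reads locations that depend on $x$.

## IV. An Analysis

Informally, Algorithm 1 keeps both guarantees of [1] and detects larger events from fewer coordinates. It does not need to know $K$. Formally:

**Theorem 1.** *Algorithm 1 reads at most $4(r+1)+s$ coordinates.*

*(i) If $D_1=0$, it never reports an event.*

*(ii) If $D_K\ge\epsilon$ for some $K\ge1$, it reports "normal" with probability at most $\exp(72r/K^2-\epsilon s/4)$.*

*Hence there is a non-adaptive one-sided $(0,\epsilon,K)$-test whose number of reads is*
$$O\Big(r+\frac{r}{K^2\epsilon}+\frac1\epsilon\log\frac1\delta\Big).$$

The proof projects a solution of the constraints in $T$ onto each sampled constraint in turn. Feasibility bounds the sum of the squared steps by a constant, while an event makes a squared step of order $\epsilon K^2/r$ on average. The details are in Appendix A.

Our main result extends this trade-off to faulty sensors.

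**Theorem 2.** *For every $R$, all $0\le\alpha<\beta\le1$, and all $K\ge6$, there is a two-round $(\alpha,\beta,K)$-test that returns a fit and whose number of reads is*
$$O\Big(\Big(\frac{\beta}{\gamma^2}+\frac{r\beta^2}{\gamma^2}+\frac{r}{K^2\gamma}\Big)\Lambda^4\log\frac1\delta\Big).$$

The proof is in Appendix B. The bound does not depend on $n$. Two examples, with logarithms omitted, show the savings:

- For $\alpha=\beta/2$ and $K^2\ge1/\beta$, the cost falls from $r/\beta$ to $r+1/\beta$.
- For $K=6$, $\gamma=\beta^2$, and $r\ge1/\beta$, it falls from $r/\beta^3$ to $r/\beta^2$.

Next, we ask whether any test could read less.

**Theorem 3.** *Let $\beta\le1/20$ and $K\ge1$. In the worst case over matrices $R$ with $r$ rows, adaptive $(\alpha,\beta,K)$-tests need the following numbers of reads.*

*(a) Every test needs $\Omega(\beta\log(1/\delta)/\gamma^2+r\beta^2/\gamma^2)$.*

*(b) Every test that is one-sided or returns a fit needs $\Omega(r/(K^2\gamma\Lambda^2))$.*

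*(c) If $K=1$ and $\gamma\le\beta/400$, every test needs $\Omega(r\beta/\gamma^2)$.*

The proof is in Appendix C. For $\beta\le1/20$ and up to logarithmic factors, Theorem 1 is therefore optimal among one-sided tests, and Theorem 2 among tests that return a fit. When $\gamma\le K^2\beta^2$, the second term dominates the third, and Theorem 2 is optimal among all tests. Part (c) shows that Theorem 2 cannot be extended to $K=1$.

Finally, consider the run-time. After preprocessing $R$, Algorithm 1 solves one linear program in $r$ variables. Algorithm 2 searches exponentially many patterns, so Theorem 2 bounds only the number of reads.

## V. Related Work

The $O((r+\log(1/\delta))/\epsilon)$ bound at $K=1$ is not new. It follows from the scenario approach [2], [6], and has counterparts for LP-type problems [3] and stable compression [7]. We use the argument of [7] for small $K$. Chen et al. [8] prove a tight $\Theta(r/\epsilon)$ bound for the related problem of testing halfspaces from random samples. Martinez Matilla and Mareček [9] apply the bound of [1] to bias detection. Violated samples are handled by relative approximations [4] and by sampling and discarding [10]. These works sample from the underlying distribution. In our setting, uniform sampling needs $\Omega(r/\epsilon)$ reads for every $K$ (Appendix C, Step 2).

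Active regression gives the closest results for large $K$. The least-squares method of Chen and Price [11], with Markov's inequality, gives a fit from $O(r)$ reads when $K$ is of order $\epsilon^{-1/2}$. Woodruff and Yasuda [12] obtain an $O(\sqrt r)$-approximation in the supremum norm from $O(r\log\log r)$ reads. See [13] for other losses. Theorem 1 covers the whole range between these magnitudes and $K=1$.

A term of the form $r\beta^2/\gamma^2$ is familiar from agnostic active classification. Kääriäinen [14] showed that the squared ratio is necessary there, and Hanneke [15] attained this leading term for general classes. A learner may combine different classifiers on different regions, whereas a fit must be a single point of $X$.

Several of our tools are borrowed. Appendix A uses the randomised Kaczmarz method [16], [17]. The layers adapt the uniform-sampling bound for leverage scores [18], and the candidates use the perceptron covering argument [19]. The weight update in Lemma 4 is a relative of Soft-Bayes [20]. Sparse parity constraints are a standard source of testing lower bounds [21].

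## VI. Conclusions

The number of readings needed to detect an event depends on its magnitude as well as on its extent. We have determined this dependence up to logarithmic factors, for one-sided tests and for fault-tolerant tests that return a fit. The results are theoretical, and we report no experiments.

Three questions remain open: the range $1<K<6$ in the presence of faults, the computational cost of tolerating faults, and whether a two-sided test that returns no fit can avoid the term $r/(K^2\gamma)$.

## Appendix A. Proof of Theorem 1

Part (i) holds because a subsystem of a feasible system is feasible. For (ii), we bound the probability of feasibility in two ways.

*Step 1: A bound for all $K$.* Split the $s$ draws into $2r$ blocks of size at least $\lfloor s/(2r)\rfloor$. Suppose that the drawn constraints are feasible. By the optimality conditions and Carathéodory's theorem, their minimum-norm solution is also that of at most $r$ of them. It is thus the minimum-norm solution of some $r$ blocks, and it satisfies the other blocks, which contain at least $s/2-r$ draws.

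Since $p_i\ge1/(2n)$, any fixed $c$ violates a fresh draw with probability at least $\epsilon/2$. The probability of feasibility is therefore at most
$$\tbinom{2r}{r}e^{-(\epsilon/2)(s/2-r)}\le e^{2r-\epsilon s/4}.$$
This proves (ii) for $K\le6$.

*Step 2: Localisation.* Let $K>6$. If the constraints in $T$ are infeasible, an event is always reported. Otherwise, fix a solution $c_0$ of them. Applying (1) to the all-ones vector gives $\sum_iw_i\le9$. Hence every solution $c^*$ of these constraints satisfies
$$\|c^*-c_0\|^2\le\sum_{i\in T}w_i\langle c^*-c_0,a_i\rangle^2\le36.$$

*Step 3: Projections.* Let $c_t$ be the projection of $c_{t-1}$ onto $\{c:|x_{i_t}-\langle c,a_{i_t}\rangle|\le1\}$, with $c_t=c_{t-1}$ if this set is empty. Put
$$Z_t=\frac{r}{\|a_{i_t}\|^2+r}\,\mathbf 1\big[|x_{i_t}-\langle c_{t-1},a_{i_t}\rangle|>K\big]\in[0,1].$$
Given the past, $Z_t$ has mean $L_K(c_{t-1}R)/2\ge\epsilon/2$. As $e^{-z}\le1-z/2$ on $[0,1]$, we get $\mathbb E\exp(-\sum_tZ_t)\le e^{-\epsilon s/4}$.

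If the whole program has a solution $c^*$, then
$$\|c_{t-1}-c^*\|^2-\|c_t-c^*\|^2\ge\|c_t-c_{t-1}\|^2\ge(K-1)^2Z_t/r.$$
Summing gives $\sum_tZ_t\le36r/(K-1)^2\le72r/K^2$. Markov's inequality applied to $\exp(-\sum_tZ_t)$ completes the proof. ∎

## Appendix B. Proof of Theorem 2

We use the standard count of the faces of a hyperplane arrangement:

**(F)** Any $m\ge k$ affine functions on $\mathbb R^k$ take at most $(2em/k)^k$ sign patterns in $\{-,0,+\}^m$.

We begin with the procedure used in Line 5.

**Lemma 4.** *Let $U$ be a finite set, $d\ge1$, and $0<\zeta\le B$. Let $\mathcal A$ be a known nonempty family of at most $e^d$ subsets of $U$, and let $E\subseteq U$ be unknown. Suppose all these sets have size at most $B$. Let $\Psi$ be a family of at most $e^d$ functions $U\to[0,2]$, each vanishing outside $A\cap E$ for some $A\in\mathcal A$. Reading $i$ reveals whether $i\in E$ and the values $\psi(i)$.*

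*Then all the sums $\sum_i\psi(i)$ can be estimated to within $\zeta$, with probability at least $1-4e^{-d}$. The procedure makes $\lceil d|U|/\zeta\rceil$ uniform reads, followed by one round of expected size at most $250d(|U|/\zeta+B^2/\zeta^2)$.*

*Proof.* Put $\omega=\zeta/B$, $m=\lceil d|U|/\zeta\rceil$, and $\mu=m\zeta/|U|\ge d$. Let $i_1,\dots,i_m$ be the uniform reads. Start with $w_1(A)=1$, write $W_t=\sum_Aw_t(A)$, and define
$$q_t(i)=\omega+\sum_{A\ni i}\frac{w_t(A)}{W_t},\qquad Y_t(A)=\frac{\omega\,\mathbf 1[i_t\in A\cap E]}{q_t(i_t)}\in[0,1],$$
$$w_{t+1}(A)=w_t(A)\,(1+Y_t(A)).$$
Then $W_{t+1}\le W_t(1+\omega\mathbf 1[i_t\in E])$, so $\mathbb EW_{m+1}\le e^{d+\mu}$. Except with probability $e^{-d}$, we thus have $W_{m+1}\le e^{3\mu}$. Since $1+y\ge2^y$ on $[0,1]$, this gives $\sum_tY_t(A)\le5\mu$ for all $A$.

Let $\bar Y_t(A)$ be the mean of $Y_t(A)$ given the past. The process $\exp\sum_t(\bar Y_t(A)/2-Y_t(A))$ is a supermartingale. Hence, except with a further probability $e^{-d}$,
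$$\sum_t\bar Y_t(A)\le2\sum_tY_t(A)+4d\le14\mu\qquad\text{for all }A.$$
Let $q=\frac1m\sum_tq_t$. By convexity, the left side is at least $(\mu/B)\sum_{i\in A\cap E}1/q(i)$. Therefore
$$\sum_{i\in A\cap E}\frac1{q(i)}\le14B\qquad\text{for all }A\in\mathcal A.\tag{3}$$

In the second round, read each $i$ independently with probability $\pi_i=\min\{1,250dBq(i)/\zeta^2\}$. The bound on the expected size follows from $\sum_iq(i)\le\omega|U|+B$.

Estimate $\sum_i\psi(i)$ by summing $\psi(i)/\pi_i$ over this round. The estimate is unbiased, and terms with $\pi_i=1$ are deterministic. The other terms are at most $2\zeta/(250d)$, because $q\ge\omega$. By (3), their total variance is at most $56\zeta^2/(250d)$. Bernstein's inequality bounds the probability of an error above $\zeta$ by $2e^{-2d}$. A union bound over $\Psi$ finishes the proof. ∎

Suppose now that $f^*\in X$ has $L_1(f^*)\le\alpha$. In Steps 1–6, we show that one attempt outputs an $f$ with $L_K(f)\le\alpha+\gamma/2$, with probability at least $0.97$. Step 7 counts the reads and amplifies.

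*Step 1: Thinning.* By (F), for each $\tau$ the sets $\{i:|x_i-f_i|>\tau\}$, $f\in X$, have VC dimension $O(r)$. For such a class, $O(r/\gamma^2)$ draws estimate all frequencies to within $\gamma/16$, with any fixed confidence [4]. So, with probability at least $0.99$, thinning changes every $L_1(f)$ and $L_K(f)$ by at most $\gamma/16$.

Assume this, and let $F=\{i\in\Omega_1:|x_i-f^*_i|>1\}$. Then $|F|\le(\alpha+\gamma/16)N\le b$. It suffices to prove
$$\#\{i\in\Omega_1:|x_i-f_i|>K\}\le|F|+\gamma N/4.\tag{4}$$

*Step 2: Layers.* Take any list of $8r+1$ indices, and let $P$ be the orthogonal projector onto the restriction of $X$ to this list. Since $\operatorname{tr}P\le r$, at most $2r$ diagonal entries exceed $1/2$. If $P_{ii}\le1/2$, then every $f\in X$ satisfies
$$f_i=\sum_{l\ne i}\frac{P_{il}}{1-P_{ii}}f_l,$$
and the coefficients have squared norm $P_{ii}/(1-P_{ii})\le1$.

By exchangeability, the expected fraction of $\Omega_j$ that fails (2) is below $1/4$. Each draw of $T_j$ is therefore accepted with probability at least $1/2$. Given $\Omega_j$, the accepted list has at most $16rb/|\Omega_j|$ entries in $F$ in expectation. By Markov's inequality, with probability at least $0.99$, every $T_j$ has at most $k_j$ entries in $F$. Assume this too.

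*Step 3: Candidates.* Write $f^*_{T_j}=x_{T_j}+o+y^*$, where $o$ is supported on the entries in $F$ and $\|y^*\|_\infty\le1$. Start from $y=0$. While some $i\in U_j$ has $|\langle v_i,y^*-y\rangle|>\eta$, add $\pm\eta v_i$ to $y$, using the sign of this inner product.

Each update lowers $\|y^*-y\|_2^2$ by at least $\eta^2$, so there are at most $8r/\eta^2$ updates. We obtain $g^{*j}\in\mathcal G_j$ within $\eta$ of $f^*$ on all of $U_j$. In particular,
$$\{i\in U_j:|x_i-g_i^{*j}|>\kappa\}\subseteq F.\tag{5}$$

The set $\mathcal G_j$ is a union of at most $(8r)^{k_j}(2N+1)^{8r/\eta^2}$ affine spaces of dimension at most $k_j$. By (F), comparing each $g_i$ with four fixed numbers gives at most $(8eN)^{k_j}$ patterns on each space. As $\ln N=O(\Lambda)$, there are at most $e^{d_j}$ patterns in total. This bounds the number of sets $\{i:|x_i-g_i|>\kappa\}$. For any fixed pilot, it also bounds the number of sets $A_g$ and of functions $\psi_g$.

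*Step 4: Pilots.* Let $m$ be the sample size in Line 4, and let $\mu=mb/|U_j|\ge4d_j$. By (5) and the Chernoff bound, $g^{*j}$ fails on at most $2\mu$ samples, except with probability $e^{-\mu/3}$. A fixed set of size above $4b$ receives more than $2\mu$ samples, except with probability $e^{-\mu/2}$. Hence, except with probability $2e^{-d_j}$, the set
$$E_j=\{i\in U_j:|x_i-g^j_i|>\kappa\}$$
has size at most $4b$. The triangle inequality gives $A_{g^{*j}}\subseteq E_j\cup F$, so $g^{*j}\in\mathcal G'_j$.

*Step 5: Scores.* If $i\in A_g\setminus E_j$, then $|x_i-g_i^j|\le\kappa$ and $|x_i-g_i|>\kappa$, so $\psi_g(i)=0$. Lemma 4 thus applies with $d=d_j$, $B=5b$, $E=E_j$, and $\mathcal A=\{A_g:g\in\mathcal G'_j\}$. It gives $|\hat S_j-S_j|\le\zeta$ on $\mathcal G_j'$. The total failure probability in Steps 4 and 5 is at most $\sum_j6e^{-d_j}\le0.01$.

*Step 6: Selection.* Let $H_j=\#\{i\in U_j:|x_i-g_i^j|>3\kappa\}$, which does not depend on $g$. By the definition of the score,
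$$H_j+S_j(g)=\#\{i\in A_g:|x_i-g_i|>\kappa\}+\#\{i\in U_j\setminus A_g:|x_i-g_i^j|>3\kappa\}.$$
Outside $A_g$ we have $|g_i-g_i^j|\le2\kappa$. Hence
$$\#\{i\in U_j:|x_i-g_i|>5\kappa\}\le H_j+S_j(g)\le\#\{i\in U_j:|x_i-g_i|>\kappa\}.\tag{6}$$
The choice $f^*,(g^{*j})_j$ is admissible in Line 6, and $K=5\kappa+\eta$. By (5) and (6), the output satisfies
$$\#\{i\in\Omega_1:|x_i-f_i|>K\}\le\sum_j\big(H_j+S_j(g^{(j)})\big)\le\sum_j\big(H_j+S_j(g^{*j})\big)+2J\zeta\le|F|+\frac{\gamma N}4.$$
This is (4).

*Step 7: Cost and amplification.* On any input, the expected number of reads in one attempt is
$$O\Big(rJ+\sum_j\frac{d_j|U_j|}{\zeta}+\sum_j\frac{d_jb^2}{\zeta^2}\Big).$$
We have $\sum_jd_j|U_j|=O(\Lambda N(1+r/K^2+J^2r\beta))$, $d_j=O(r\Lambda)$, and $J=O(\Lambda)$. As $\gamma\le\beta$, the expectation is
$$O\Big(\Lambda^4\Big(\frac1\gamma+\frac r{K^2\gamma}+\frac{r\beta^2}{\gamma^2}\Big)\Big).$$
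Abandon an attempt if it would exceed 100 times this bound. When $D_1\le\alpha$, each attempt still succeeds with probability above $1/2$, so some attempt succeeds with probability at least $1-\delta/2$.

For every $x$, Chernoff bounds show that the final sample passes all outputs with $L_K\le\alpha+\gamma/2$ and none with $L_K\ge\beta$, except with probability $\delta/2$. This gives both guarantees of a test, as well as the guarantee on the fit. Adding the final sample and using $1/\gamma\le\beta/\gamma^2$ gives the stated number of reads. ∎

## Appendix C. Proof of Theorem 3

We may assume that no coordinate is read twice. We use the following *padding*. Replicate the coordinates of an instance, and add zero columns with known readings $2K$ or $0$. For any $v,w\ge0$ with $v+w\le1$, this turns $L_\tau$ into $v+wL_\tau$ for $\tau\in\{1,K\}$, up to an arbitrarily small error in $v$ and $w$. If $v=0$, no readings $2K$ are added. Each read of the padded instance costs at most one read of the original.

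*Step 1: The term $\beta\log(1/\delta)/\gamma^2$.* Take $R=0$ and let $n\to\infty$. Let each reading be $2K$ with probability $p$ and $0$ otherwise, independently. A test must distinguish $p=\max\{0,\alpha-\gamma\}$ from $p=\beta+\gamma$. Each read contributes a Kullback–Leibler divergence of at most $10\gamma^2/\beta$. Error $\delta$ requires a total divergence of at least $(1-2\delta)\ln\frac{1-\delta}{\delta}=\Omega(\log(1/\delta))$.

*Step 2: The term $r$.* Take $2r$ columns, any $r$ of which are independent. Let $c$ and $\xi$ be independent standard Gaussian vectors. Compare $x=McR$, which has $D_1=0$, with $x=McR+M_0\xi$.

Almost surely, $\xi$ agrees with no vector of $X$ on $r+1$ coordinates. So for large $M_0$, the second vector has $D_K\ge1/2$ with probability at least $0.99$, whatever $M$ is. As $M\to\infty$, the total variation distance between the two laws on any $r$ coordinates tends to zero. Summing over the finitely many sets that a test might read shows that $r$ reads do not suffice.

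Together with Step 1, this proves (a) when $\gamma>\beta/400$. Padding with $v=0$ and $w=3\epsilon$ also shows that uniform sampling needs $\Omega(r/\epsilon)$ reads for every $K$.

*Step 3: Hidden parities.* Let $N=200r$ and $k=\lfloor r/(9600e)\rfloor$. Draw $h_1,\dots,h_N$ independently, each a sum of four independent uniform standard basis vectors of $\mathbb R^r$.

A given $t$ of them sum to zero modulo 2 only if their $4t$ indices can be matched in equal pairs. This has probability at most $(4t/r)^{2t}$. Since
$$\sum_{t=1}^k\binom Nt(4t/r)^{2t}\le\sum_{t\ge1}3^{-t}<1,$$
we can fix the $h_j$ so that any $k$ of them are independent modulo 2.

In the *planted* case, let $\sigma_j=\langle z,h_j\rangle\bmod2$ for a uniform $z\in\{0,1\}^r$. In the *random* case, let $\sigma\in\{0,1\}^N$ be uniform. Source $j$ emits independent bits, each equal to $\sigma_j$ with probability $(1+\rho)/2$, where $0<\rho\le1/2$.

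**Claim.** *There is an absolute constant $c_0>0$ such that an adaptive procedure drawing at most $c_0r/\rho^2$ bits, in expectation in the random case, distinguishes the two cases with advantage at most $0.04$.*

To prove this, let $\theta_j$ be the posterior mean of $(-1)^{\sigma_j}$ in the random case, given the transcript and the procedure's coins. The likelihood factorises over the sources. So the likelihood ratio of the planted case to the random case is
$$\mathbb E_z\prod_j\big(1+(-1)^{\langle z,h_j\rangle}\theta_j\big)=1+\sum_S\prod_{j\in S}\theta_j,$$
where $S$ ranges over the nonempty sets with $\sum_{j\in S}h_j\equiv0\pmod 2$. These sets have more than $k$ elements. The ratio therefore differs from $1$ by at most $\sum_{t>k}(e\|\theta\|_1/t)^t$.

A bit from source $j$ changes $\theta_j$ to $(\theta_j\pm\rho)/(1\pm\rho\theta_j)$, a step of at most $2\rho$. Each $\theta_j$ is a martingale starting at zero in the random case, so $\mathbb E\|\theta\|_2^2\le4c_0r$. For small $c_0$, the Cauchy–Schwarz inequality gives $\mathbb E\|\theta\|_1\le(k+1)/10^4$. With probability at least $0.99$, the ratio is then within $0.03$ of $1$. This proves the claim.

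Turn a bit from source $j$ into a value $y\in\{0,\dots,5\}$ by adding a uniform element of $\{0,2,4\}$. Define
$$G(c)=\frac1N\sum_j\Pr_{y\sim\text{source }j}\big[|y-\langle c,h_j\rangle|\le\tfrac13\big].$$
In the planted case, $G(z)=(1+\rho)/6$, and all these matches are exact.

For the random case, record for each $j$ which element of $\{0,\dots,5\}$, if any, is within $1/3$ of $\langle c,h_j\rangle$. By (F), there are at most $(4800e)^r$ records. By Hoeffding's inequality, a fixed record has the parity $\sigma_j$ at more than $3N/4$ places with probability at most $e^{-N/8}$. Thus, with probability at least $0.99$,
$$G(c)\le(1+\rho)/6-\rho/12\qquad\text{for all }c.\tag{7}$$

*Step 4: Parts (a) and (c).* Let $\gamma\le\beta/400$ and $\rho=192\gamma/\beta$. Let $R$ contain a very large, equal number of copies of each $h_j$. Generate the readings independently from the corresponding sources, as described next, so that their frequencies approach their probabilities.

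For (a), let the reading be $3Ky$. In the limit, the planted case has $D_1\le(5-\rho)/6$. By (7), the random case has $D_K\ge(5-\rho)/6+\rho/12$. Pad with $w=\beta/4$.

For (c), let the reading be $0$ with probability $1-\beta$, and otherwise $y/5\pm1$ with a fair sign. A value $\langle c,h_j\rangle$ is within $1$ of both $y/5+1$ and $y/5-1$ exactly when it equals $y/5$. For $c=z/5$, it is always within $1$ of zero and of at least one of these two numbers. So the two bounds of the previous paragraph hold for $D_1$, multiplied by $\beta/2$. Pad with $w=1/2$.

In both constructions, take $v=\alpha-\gamma-\beta(5-\rho)/24\ge0$. In the limit, the planted case has $D_1\le\alpha-\gamma$, and the random case has $D_K\ge\alpha+3\gamma>\beta$ with probability at least $0.99$. A test therefore distinguishes the two cases with advantage above $0.04$.

A read uses at most one bit in the first construction, and at most $\beta$ bits in expectation in the second. The claim gives $\Omega(r\beta^2/\gamma^2)$ and $\Omega(r\beta/\gamma^2)$ reads, respectively.

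*Step 5: Hidden spikes.* For $2\le n\le Cr/\gamma^2$, choose unit columns with $\langle a_i,a_j\rangle^2\le6\ln n/r$ for $i\ne j$. Normalised random sign vectors have this property with positive probability. Let the readings be independent, equal to $0$ with probability $1-p$ and to each of $\pm3K$ with probability $p/2$, where $p\le1/2$.

Put $\ell=\lfloor c_1r/(K^2\Lambda^2)\rfloor$ for a small absolute constant $c_1$. If $\ell<1000$, then (b) follows from Step 1, so assume $\ell\ge1000$. We need two observations.

**(O1)** For fixed $f$, call coordinate $i$ a *miss* if either $|f_i|\le K$ and $x_i\ne0$, or $|f_i|>K$ and $x_i=0$. A miss has $|x_i-f_i|>K$. Misses are independent, and each has probability at least $p$.

**(O2)** Suppose a set $Q$ is read adaptively, and let $c=\sum_{i\in Q}x_ia_i$. The probability that $Q$ contains at most $\ell$ nonzero readings, and yet $|x_j-\langle c,a_j\rangle|>1$ for some $j\in Q$, is at most $0.01$.

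For (O2), note that $\langle c,a_j\rangle-x_j=\sum_{i\in Q\setminus\{j\}}x_i\langle a_i,a_j\rangle$ when $j\in Q$. For each fixed $j$, the sum on the right is a martingale indexed by the nonzero readings found, because their signs are fair. Stop it after $\ell$ of them. Azuma's inequality and a union bound over $j$ give the bound $2n\exp(-r/(108K^2\ell\ln n))$, which is at most $0.01$ for small $c_1$.

*Step 6: Part (b).* For one-sided tests, we have $\gamma=\beta$. Take $p=2\gamma$ and $n=\lceil Cr/\gamma^2\rceil$. By (F), there are at most $(4en/r)^r$ sets $\{i:|f_i|>K\}$ with $f\in X$. By (O1) and the Chernoff bound, $D_K\ge\gamma$ except with probability $(4en/r)^re^{-\gamma n/4}\le0.01$.

A test making at most $\ell/(100p)$ reads finds more than $\ell$ nonzero readings with probability at most $0.01$. By (O2), with probability at least $0.98$ its readings extend to a vector with $D_1=0$. A one-sided test must then report "normal", which contradicts its guarantee for events.

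For tests that return a fit, take $p=8\gamma$ and $n=\lfloor\ell/(2p)\rfloor$. The Chernoff bound and (O2), with $Q=\{1,\dots,n\}$, give $D_1=0$ with probability at least $0.98$. Suppose the test reads at most $n/2$ coordinates. By (O1) on the unread ones, it returns an $f$ with $L_K(f)<2\gamma$ with probability at most $e^{-pn/16}\le0.01$.

Pad with $v=\max\{0,\alpha-\gamma/2\}$ and $w=1-v$. The padded input has $D_1\le\alpha$ with probability at least $0.98$, but a fit with $L_K<\beta$ is returned with probability at most $0.01$. A valid test returns such a fit with probability at least $1-2\delta\ge1/3$ whenever $D_1\le\alpha$, which is a contradiction.

In both cases, $\Omega(\ell/\gamma)=\Omega(r/(K^2\gamma\Lambda^2))$ reads are necessary. ∎
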